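\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Minimax rates for testing many moment inequalities\\ at every correlation matrix and slackness pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many observations are needed to detect that one of many moment inequalities is violated by $\eps$ standard deviations. For Gaussian data with unrestricted means, we answer the question at every known correlation matrix, up to constants that depend only on the level. The answer is $w^2/\eps^2$, where $w$ is the expected largest absolute coordinate of the standardized noise. For a given pattern of slackness it becomes $\sup_{r\ge\eps}w(r)^2/r^2$, where $w(r)$ involves only the inequalities that are slack by at most $r$. A multiplier bootstrap test with a data-driven Lasso first step attains this bound asymptotically. It uses neither the correlations nor the slackness, and it allows non-Gaussian data under the moment and growth conditions of Bugni, Caner, Kock and Lahiri (2016). The self-normalized and multiplier bootstrap tests of that paper, and of Chernozhukov, Chetverikov and Kato (2019), can miss the bound by an unbounded factor. Our lower bound also gives, for every covariance matrix, the order of the minimax risk for estimating the largest coordinate of a Gaussian mean.
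\end{abstract}

\section{Introduction}

Partially identified models often imply a very large number $p$ of moment inequalities, whose correlations follow no particular structure. \citet{cck19} (CCK, hereafter) test such inequalities with the maximum of $p$ Studentized means. Their critical values come from self-normalization (SN) or from a bootstrap, possibly after a first step that discards slack inequalities. \citet{bckl} (BCKL, hereafter) base the first step on the Lasso. Other first steps are studied by \citet{allen} and \citet{bss}, and other statistics by \citet{kb}.

It is natural to ask which of these tests use the data efficiently. CCK show that their tests detect violations of size $\sqrt{2\ln p/n}$ and that no test does better when the moments are independent. BCKL (Section 5) observe that all the tests they consider share this property, so that it cannot rank them. The reason is that the hardest case has no correlation and no slackness, which are the two features that the bootstrap and the first step are designed to exploit. A useful benchmark has to hold both features fixed.

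This paper computes that benchmark. Let $Z$ be a centered Gaussian vector whose covariance is the correlation matrix $\Omega$ of the moments. Let $s_j\ge0$ describe the slackness of inequality $j$, and let $\eps$ be the violation to be detected, both in standard deviations. Define
\begin{equation}\label{eq:N}
\cN(\Omega,s,\eps)\equiv\sup_{r\ge\eps}\ \frac{1}{r^2}\Big(E\max_{j:\,s_j\le r}|Z_j|\Big)^2 .
\end{equation}
The corresponding class of alternatives is given in Section \ref{sec:criterion}. We establish three results.

First, with Gaussian data and unrestricted means, no test has nontrivial power throughout the class when $n$ is a small multiple of $\cN$. This holds even if the test is built with knowledge of $\Omega$, $s$ and $\eps$. The constant is universal, and $n$, $p$, $\Omega$ and $s$ are arbitrary. This lower bound is the main contribution.

Second, a large multiple of $\cN$ suffices. The test is the multiplier bootstrap (MB) test with the Lasso first step of BCKL, but with the penalty chosen as a fixed point computed from the data. Its size and power guarantees hold in finite samples for Gaussian data with known covariance. For general data with unknown covariance, they hold asymptotically and uniformly under the bootstrap assumptions of BCKL.

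Third, the benchmark does rank the existing tests. When slackness is unrestricted ($s=0$), the MB tests of CCK and BCKL are rate optimal at every correlation matrix, and the SN tests are not. For general $s$, all of these tests can have vanishing power although $n/\cN\to\infty$.

The lower bounds that we know of for inequality hypotheses treat particular geometries. Besides CCK, \citet{cdrv} obtain minimax rates for estimating the extreme mean of independent Gaussian variables. \citet{bcg} show that every convex hypothesis in $\R^d$ can be tested at Euclidean distance of order $\sqrt{d/n}$, and that the orthant requires this distance up to a factor $(\ln d)^{3/2}$. A corollary of our bound is that some convex hypothesis requires the full distance, and that the analogous statement holds in every norm. \citet{apv} study general sets of shift directions, but for a simple null. As we explain in Section \ref{sec:lower}, an argument based on a single null point cannot yield \eqref{eq:N}.

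Our proof thins out the inequalities at random along the partitions supplied by the majorizing measure theorem of \citet{tal87}. It then uses hypercontractivity to show that the thinning is invisible in the data. The idea that a sparse random mixture can imitate a full one after noise is added comes from information theory \citep{wyner,hv}, and our second moment calculation is of the kind used for percolation on trees \citep{lyons}. The upper bound uses more familiar tools. Iterated moment selection is due to Chetverikov and Allen (see the account in CCK, Section 1), and fixed points of localized complexities are standard in learning theory \citep{kol}.

The results have limitations. The constants are not sharp. Alternatives are measured by their largest violation, so we do not describe what can be gained when many inequalities are violated at once. The lower bound does not cover moment equalities, or models that impose further known restrictions on the means.

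Section \ref{sec:setup} gives the setup. Section \ref{sec:lower} states the lower bound, Section \ref{sec:test} presents the test, Section \ref{sec:power} compares it with existing tests, and Section \ref{sec:concl} concludes. All proofs are in the appendix. We write $[p]=\{1,\dots,p\}$, $x_+=\max\{x,0\}$, $x_-=\max\{-x,0\}$ and $z_\gamma=\Phi^{-1}(1-\gamma)$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

\section{Setup}\label{sec:setup}

We observe $X_1,\dots,X_n\in\R^p$, the moment functions evaluated at a candidate parameter value, which we suppress. They have means $\mu_j$, variances $\sigma_j^2>0$ and correlation matrix $\Omega$, which may be singular. Put $\nu_j\equiv\mu_j/\sigma_j$ and $\Delta(\nu)\equiv\max_j\nu_j$. For a fixed level $\alpha\in(0,1/2)$, we test
\[
H_0:\Delta(\nu)\le0\qquad\text{vs.}\qquad H_1:\Delta(\nu)>0 .
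\]
Our size result is uniform in the distribution of the data, so inverting the test gives uniformly valid confidence sets whenever the assumptions hold at all parameter values.

\subsection{Assumptions}

We use two frameworks. In the \emph{Gaussian model}, the $X_i$ are i.i.d.\ $N(\nu,\Omega)$, the matrix $\Omega$ is known, and $\nu$ ranges over $\R^p$. There is no condition on $n$ or $p$. In the \emph{general model}, the distribution belongs to the class $\cP_n$ defined by the next two assumptions, and $p$ may depend on $n$.

\begin{assumption}\label{a1}
$X_1,\dots,X_n$ are i.i.d.\ with $0<\sigma_j<\infty$ for all $j$, and $p\ge3$.
\end{assumption}

\begin{assumption}\label{a2}
Let $U_{ij}\equiv(X_{ij}-\mu_j)/\sigma_j$, and let $D_n$ be the largest of $\max_jE|U_{1j}|^3$, $\max_j(EU_{1j}^4)^{1/2}$ and $(E\max_jU_{1j}^4)^{1/4}$. For fixed $c_1\in(0,1/2)$ and $C_1>0$, we have $D_n^2\ln^{7/2}(pn)\le C_1n^{1/2-c_1}$.
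\end{assumption}

These are the conditions that BCKL use for the bootstrap (their Assumptions A.1 and A.4). They do not restrict $\Omega$.

\subsection{Test statistic}

Let $\hat\mu_j$, $\hat\sigma_j^2$ and $\hat\Omega$ be the sample means, variances and correlation matrix, and put
\[
\hat t_j\equiv\sqrt n\,\hat\mu_j/\hat\sigma_j,\qquad T_n\equiv\max_j\hat t_j .
\]
If some $\hat\sigma_j$ is zero, our test does not reject. For $Z\sim N(0,\Omega)$ and $J\subseteq[p]$, define
\[
w(J)\equiv E\max_{j\in J}|Z_j|,\qquad q(J,\gamma)\equiv\text{the $(1-\gamma)$-quantile of }\max_{j\in J}Z_j .
\]
Replacing $\Omega$ by $\hat\Omega$ in $q(J,\gamma)$ gives the MB critical value $\hat q(J,\gamma)$. All three quantities are set to zero when $J=\emptyset$. For $\gamma<1/2$ they are nondecreasing in $J$. In the Gaussian model we use the known values, that is, $\hat\sigma_j=1$ and $\hat q=q$.

\subsection{Optimality criterion}\label{sec:criterion}

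A \emph{slackness pattern} is a vector $s\in[0,\infty)^p$ with $\min_js_j=0$, so that $-s$ lies on the boundary of $H_0$. For $\eps>0$, let
\begin{equation}\label{eq:A}
\cA(s,\eps)\equiv\{\nu\in\R^p:\ \Delta(\nu)\ge\eps,\ \ \nu_j\le-s_j+2\Delta(\nu)\text{ for all }j\}.
\end{equation}
These are the alternatives with a violation of at least $\eps$ that can be reached from $-s$ without raising any moment by more than twice the resulting violation. For $s=0$ this is the usual class $\{\Delta(\nu)\ge\eps\}$. Every alternative $\nu$ belongs to the class given by $s_j=(\nu_j)_-$ and $\eps=\Delta(\nu)$.

With $J_s(r)\equiv\{j:s_j\le r\}$, Eq.\ \eqref{eq:N} reads $\cN=\sup_{r\ge\eps}w(J_s(r))^2/r^2$. The supremum is attained, because the numerator is a right-continuous step function of $r$. As an example, take the equicorrelated design of BCKL with correlation $\rho\in[0,1]$. If $p_0$ inequalities have $s_j=0$ and the others have $s_j=\bar s\ge\eps$, then
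\[
\cN\asymp\frac{1+(1-\rho)\ln p_0}{\eps^2}+\frac{1+(1-\rho)\ln p}{\bar s^2}.
\]

\section{A lower bound at every correlation matrix}\label{sec:lower}

A test is a measurable function $\phi$ of the data with values in $[0,1]$.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider the Gaussian model. For all $n$, $p$, $\Omega$, $s$ and $\eps$, and for every test $\phi$,
\[
\inf_{\nu\in\cA(s,\eps)}E_\nu\phi\ \le\ \sup_{\nu\le0}E_\nu\phi+C\Big(\frac{n}{\cN(\Omega,s,\eps)}\Big)^{1/3}.
\]
The bound remains true if the infimum is restricted to those $\nu$ that also satisfy $\nu_j\ge-50(s_j+\Delta(\nu))$ for all $j$.
\end{theorem}

The last sentence shows that the bound does not rely on inequalities that are far slacker than the pattern and the violation suggest.

For independent moments, a bound of this type follows by comparing $\nu=0$ with a violation at a random location. In general, no single null point will do. To see this, let $v_1,\dots,v_p$ be a $1/2$-net of the unit sphere of $\R^d$ and let $\Omega_{jl}=v_j'v_l$, so that $w([p])\asymp\sqrt d$. Since $\Omega$ has rank $d$, a chi-square test separates any fixed null mean from all alternatives with $\sqrt n\Delta(\nu)\ge Cd^{1/4}$. By Theorem \ref{thm:lower}, the composite null requires $\sqrt n\Delta(\nu)$ of order $d^{1/2}$.

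We therefore randomize the means under both hypotheses. Consider $s=0$. Under the null, $\sqrt n\nu$ is a small multiple of a draw $Z\sim N(0,\Omega)$, minus a fixed offset. The offset makes all inequalities slack outside a set $A$. This set is thin, in the sense that $\max_{j\in A}Z_j$ is typically only a fraction of $\max_jZ_j$. Under the alternative, the law of $Z$ is reweighted so that its overall maximum falls in $A$, which creates a violation of order $w([p])/\sqrt n$. Lemma \ref{lem:thin} shows that every Gaussian vector with a large expected maximum has a thin set for which the sampling noise hides this reweighting.

The same construction has two further consequences. The first concerns intersection bounds \citep{clr}, where the endpoint of the identified set is $\max_j\mu_j$. It shows that no bias correction can improve the worst-case risk of $\max_j\hat\mu_j$ by more than a constant factor.

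\begin{corollary}[The largest mean]\label{cor:est}
Let $X_1,\dots,X_n$ be i.i.d.\ $N(\mu,\Sigma)$, where $\mu\in\R^p$ is unrestricted and $\Sigma$ is any known covariance matrix. Let $\omega\equiv E\max_j|Z_j|$ for $Z\sim N(0,\Sigma)$. Then
\[
\frac{c\,\omega}{\sqrt n}\ \le\ \inf_{\hat\vartheta}\sup_\mu E_\mu\big|\hat\vartheta-\max_j\mu_j\big|\ \le\ \frac{\omega}{\sqrt n}.
\]
Moreover, if $P_\mu(\hat\vartheta\le\max_j\mu_j)\ge1/2$ for all $\mu$, then $\sup_\mu E_\mu(\max_j\mu_j-\hat\vartheta)_+\ge c\,\omega/\sqrt n$.
\end{corollary}

\begin{corollary}[Convex hypotheses]\label{cor:convex}
Let $\|\cdot\|$ be any norm on $\R^d$ and let $g\sim N(0,I_d)$. For every $n$ there is a nonempty convex polyhedron $\mathcal C$ with the following property. Given $n$ independent draws from $N(\xi,I_d)$, every test of $\xi\in\mathcal C$ against $\inf_{x\in\mathcal C}\|\xi-x\|\ge c\,E\|g\|/\sqrt n$ has worst-case error probabilities that sum to at least $1/2$.
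\end{corollary}

The sample mean has expected error $E\|g\|/\sqrt n$, so no hypothesis requires a separation of larger order. For the Euclidean norm, Corollary \ref{cor:convex} shows that the general upper bound of \citet[Theorem 3.3]{bcg} is attained without a logarithmic loss.

\section{Inference with a data-driven Lasso first step}\label{sec:test}

BCKL (Lemma 3.2) show that the Lasso with penalty $\lambda$ retains the inequalities with $\hat t_j\ge-\frac32\sqrt n\lambda$. We choose $\lambda$ in proportion to the noise level of the inequalities that it retains.

\begin{algorithm}\label{alg}
Fix $\beta\in(0,\alpha/4]$.
\begin{enumerate}
\item Start from $\hat J_0=[p]$ and compute $\hat J_{l+1}=\{j:\hat t_j\ge-6\hat q(\hat J_l,\beta)\}$ until the set no longer changes. Call the result $\hat J$.
\item Reject $H_0$ if $T_n>\hat q(\hat J,\alpha-2\beta)$. Denote this test by $\phi_n^*$.
\end{enumerate}
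\end{algorithm}

The sets $\hat J_l$ decrease by monotonicity of $\hat q$, so they change at most $p$ times. The limit is the Lasso selection with penalty $\hat\lambda=4\hat q(\hat J,\beta)/\sqrt n$. Unlike the penalty analyzed by BCKL, it involves no population moments, and the next two results account for its randomness.

\begin{theorem}[Size]\label{thm:size}
Under Assumptions \ref{a1}--\ref{a2}, $E_P\phi_n^*\le\alpha+o(1)$, uniformly over all $P\in\cP_n$ that satisfy $H_0$. In the Gaussian model, the bound holds for all $n$ and $p$ without the $o(1)$ term.
\end{theorem}

\begin{theorem}[Power]\label{thm:power}
Under Assumptions \ref{a1}--\ref{a2}, suppose that $\nu\in\cA(s,\eps)$ and that $n\ge C\ln(1/\beta)\,\cN$, where $\cN=\cN(\Omega,s,\eps)$. Then
\[
E_P\phi_n^*\ \ge\ 1-2\exp\Big(-\frac{n}{250\,\cN}\Big)-o(1),
\]
uniformly over all such $P\in\cP_n$, $s$ and $\eps$. In the Gaussian model, the bound holds for all $n$ and $p$ without the $o(1)$ term.
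\end{theorem}

Taking $\beta=\alpha/4$ and combining the three theorems gives the characterization announced in the introduction.

\begin{corollary}[Required sample size]\label{cor:main}
In the Gaussian model, let $n^*$ be the smallest sample size at which some level $\alpha$ test has power at least $3/4$ throughout $\cA(s,\eps)$. Then, for all $p$, $\Omega$, $s$ and $\eps$,
\[
c\,\cN(\Omega,s,\eps)\ \le\ n^*\ \le\ \big\lceil C\ln(1/\alpha)\,\cN(\Omega,s,\eps)\big\rceil .
\]
\end{corollary}

\section{Power comparison}\label{sec:power}

We now measure the existing tests against this benchmark. By the SN and MB tests we mean the one-step, two-step and hybrid tests of CCK, and the Lasso tests of BCKL with the penalty in their Eq.\ (3.4). We classify them by their second step. As usual, the first-step levels of CCK satisfy $\sup_n\beta_n<\alpha/2$.

\begin{theorem}\label{thm:compare}
\underline{Part 1:} Fix $\gamma\in(0,1/2)$, and consider a test that rejects whenever $T_n>\hat q([p],\gamma)$. Each MB test has this property for some $\gamma$. Uniformly over $P\in\cP_n$ with
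$\sqrt n\Delta(\nu)\ge C\sqrt{\ln(1/\gamma)}\,w([p])$,
its power is at least $1-\exp(-n\Delta(\nu)^2/8)-o(1)$.

\underline{Part 2:} There is a sequence of Gaussian distributions that satisfies Assumptions \ref{a1}--\ref{a2} for some $c_1$ and $C_1$, with $\nu\in\cA(0,\eps)$ and $n/\cN(\Omega,0,\eps)\to\infty$, along which the power of each SN test tends to zero.

\underline{Part 3:} There is such a sequence with $\Omega=I_p$, $\nu\in\cA(s,\eps)$ and $n/\cN(\Omega,s,\eps)\to\infty$, along which the power of each SN test and each MB test tends to zero.
\end{theorem}

Together with Theorem \ref{thm:lower}, Part 1 shows that the MB tests are rate optimal for $s=0$ at every correlation matrix. No other statistic, including a likelihood ratio that uses the true $\Omega$, can reduce the worst-case detectable violation by more than a constant factor. Part 2 shows that the SN tests lack this property. Part 3 shows that the existing first steps do not adapt fully to slackness. Along both sequences, the power of $\phi_n^*$ tends to one by Theorem \ref{thm:power}. These are comparisons of rates, and we do not claim that $\phi_n^*$ is more powerful in every design.

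\section{Conclusions}\label{sec:concl}

In the Gaussian model, the single index \eqref{eq:N} determines, up to constants, how correlation and slackness affect the difficulty of testing many moment inequalities. Under the usual moment and growth conditions, the maximum statistic attains this benchmark asymptotically if the bootstrap is used both for the critical value and, through a fixed point, for the Lasso penalty. We leave open the sharp constant at a given correlation matrix, and the analogue of \eqref{eq:N} for alternatives with many violated inequalities.

\appendix
\section{Appendix}

Throughout, $t\equiv\sqrt n\,\nu$ and $\zeta_j\equiv\sqrt n(\hat\mu_j-\mu_j)/\sigma_j$, so that $\hat t_j=(t_j+\zeta_j)\sigma_j/\hat\sigma_j$.

\subsection{Auxiliary results}

Let $Z$ and $Z'$ be independent $N(0,\Sigma)$ vectors with $\Sigma_{jj}\le1$ for all $j$. We define $w(\cdot)$ and $\cN$ for such a matrix as we did for $\Omega$. We use three classical facts.

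\medskip\noindent\textbf{(F1) Concentration} (\citealp{borell}; \citealp[Chapters 5 and 10]{blm}). Let $f$ be $\max_{j\in J}Z_j$ or $\max_{j\in J}|Z_j|$, and let $x\ge0$. Then $P(f>Ef+x)$ and $P(f<Ef-x)$ are at most $e^{-x^2/2}$. Also, $P(f\le y)\ge\Phi(z)$ implies $P(f\le y+x)\ge\Phi(z+x)$.

\medskip\noindent\textbf{(F2) Majorizing measures} (\citealp{tal87}; \citealp[Theorem 2.4.1]{tal14}). There is a universal $L$ with the following property. Every nonempty $J$ has successively finer partitions $\cB_0=\{J\},\cB_1,\dots$ with $|\cB_k|\le2^{2^k}$ and
\[
\max_{j\in J}\sum_{k\ge0}2^{k/2}\diam B_k(j)\le L\,E\max_{j\in J}Z_j .
\]
Here $B_k(j)$ is the cell of $\cB_k$ that contains $j$, and the distance between $i$ and $j$ is the standard deviation of $Z_i-Z_j$.

\medskip\noindent\textbf{(F3) Hypercontractivity} \citep{nelson}. Let $Y=RZ+Z'$ and $\rho^2=R^2/(1+R^2)$. For every Borel set $F$,
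\[
E\big[P(Z\in F\mid Y)^2\big]\le P(Z\in F)^{2/(1+\rho^2)} .
\]

\begin{lemma}\label{lem:peel}
Let $d_1,\dots,d_p\ge0$ and $r,\kappa>0$. Suppose that $w(\{j:d_j\le x\})\le\kappa x$ for all $x\ge r$. Then, with probability at least $1-2e^{-\kappa^2r^2/2}$, we have $|Z_j|\le4\kappa\max\{r,d_j\}$ for all $j$.
\end{lemma}

\begin{proof}
Put $y=\kappa^2r^2/2$. The claim is trivial if $y<\ln2$. Otherwise, by (F1), the probability that $\max_{j:d_j\le2^lr}|Z_j|>2\kappa2^lr$ for some integer $l\ge0$ is at most $\sum_le^{-4^ly}\le2e^{-y}$. For each $j$, the smallest $l\ge0$ with $d_j\le2^lr$ satisfies $2^lr\le2\max\{r,d_j\}$.
\end{proof}

\begin{lemma}\label{lem:approx}
Under Assumptions \ref{a1}--\ref{a2}, there is a sequence $\delta_n\to0$, depending only on $c_1$ and $C_1$, such that the following hold with $Z\sim N(0,\Omega)$.
\begin{enumerate}
\item[(a)] $|P(\zeta\in F)-P(Z\in F)|\le\delta_n$ for every rectangle $F\subseteq\R^p$.
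\item[(b)] On an event $\mathcal E_n$ of probability at least $1-\delta_n$, we have $\max_j|\hat\sigma_j/\sigma_j-1|\le\ln^{-3}(pn)$ and $q(J,\gamma+\delta_n)\le\hat q(J,\gamma)\le q(J,\gamma-\delta_n)$ for all $J$ and all $\gamma\in(\delta_n,1-\delta_n)$.
\item[(c)] Fix $\gamma\in(0,1/2)$ and put $K_\gamma\equiv3+2\sqrt{2\ln(1/\gamma)}$. On $\mathcal E_n$, $\max_J|\hat q(J,\gamma)-q(J,\gamma)|=o(1)$ uniformly over $\cP_n$. For all large $n$, $\hat q(J,\gamma)\le K_\gamma w(J)$ for all $J$ on this event.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Proposition 2.1 of \citet{cck17}, applied with a fourth moment envelope, bounds the difference by
\[
C\{D_n^2\ln^7(pn)/n\}^{1/6}+C\{D_n^2\ln^3(pn)/\sqrt n\}^{1/3}.
\]
This tends to zero by Assumption \ref{a2} and $D_n\ge1$.

(b) By symmetrization and the maximal inequality for Rademacher sums, both $\max_{j,l}|n^{-1}\sum_iU_{ij}U_{il}-\Omega_{jl}|$ and $\max_j|n^{-1}\sum_iU_{ij}|$ have expectation at most
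\[
CD_n^2\sqrt{\ln p/n}\le CC_1n^{-c_1}\ln^{-3}(pn).
\]
By Markov's inequality, with probability tending to one uniformly, both $\max_j|\hat\sigma_j/\sigma_j-1|$ and $\max_{j,l}|\hat\Omega_{jl}-\Omega_{jl}|$ are at most $e_n\equiv\ln^{-3}(pn)$. On this event, Theorem 2 of \citet{cck15} bounds the Kolmogorov distance between the maxima over $J$ under $\hat\Omega$ and under $\Omega$ by $Ce_n^{1/3}\ln^{2/3}(p/e_n)$. This bound does not depend on $J$ and tends to zero, which gives the quantile inequalities.

(c) By (F1), $0\le q(J,\gamma-\delta_n)-q(J,\gamma+\delta_n)\le z_{\gamma-\delta_n}-z_{\gamma+\delta_n}\to0$, and $q(J,\gamma)\le w(J)+\sqrt{2\ln(1/\gamma)}$. Finally, $w(J)\ge\sqrt{2/\pi}>1/2$ for nonempty $J$.
\end{proof}

\subsection{Results for the lower bound}

\begin{lemma}[Thinning]\label{lem:thin}
There are universal constants $\eta\in(0,1)$ and $m_0\ge2$ with the following property. Suppose that $m\equiv E\max_{j\in J}Z_j\ge m_0$, that $0<R\le\sqrt\eta/2$, and that $G\subseteq\R^p$ is a Borel set. Then there are a set $A\subseteq J$ and a bounded Borel function $W:\R^p\to[0,\infty)$ such that
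\begin{enumerate}
\item[(a)] $W(z)>0$ implies $\max_{j\in A}z_j=\max_{j\in J}z_j$;
\item[(b)] $E\big|E[W(Z)\mid RZ+Z']-1\big|\le Ce^{-\eta m^2/2}$;
\item[(c)] $E[W(Z)1\{Z\notin G\}]\le3P(Z\notin G)$;
\item[(d)] $P(\max_{j\in A}Z_j>m/4)\le Ce^{-\eta m^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $L$ and the partitions from (F2), and fix $\eta$ so that $4\sqrt{2\eta}(1+L)\le1/4$. Let $k_0$ be the integer with $m^2\le2^{k_0}<2m^2$. Choose $K>k_0$ with $2^{2^K}\ge|J|$. We may replace $\cB_k$ by the partition into singletons for all $k\ge K$. Cells at different levels are regarded as distinct, even if they coincide as sets.

Let $j^*(z)$ be the smallest index that maximizes $z_j$ over $J$. Put
\[
\pi(B)\equiv P(j^*(Z)\in B),\qquad M_k\equiv\exp\{\eta(2^k+m^2)\}.
\]
Cells with $\pi(B)=0$ are discarded. The rest of the proof has four steps.

\underline{Step 1: Random thinning.} Set $Q(J)=1$ at level $0$. For a cell $B\in\cB_k$ with parent $B^-$, where $1\le k\le K$, set
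\[
Q(B)\equiv\min\{Q(B^-),\,M_k\pi(B)\}.
\]
Mark $B$ with probability $Q(B)/Q(B^-)$, independently across cells and independently of $(Z,Z')$. Write $E^\circ$ for expectation over the marks. A cell \emph{survives} if it and all its ancestors of positive level are marked, which has probability $Q(B)$. Hence the number $N_k$ of surviving cells at level $k$ satisfies
\begin{equation}\label{eq:count}
E^\circ N_k=\sum_{B\in\cB_k}Q(B)\le M_k .
\end{equation}
Let $A$ be the set of $j$ for which $B_K(j)=\{j\}$ survives. Put $W_j=1\{j\in A\}/Q(B_K(j))$, with $W_j=0$ for discarded $j$, and let $W(z)=W_{j^*(z)}$. Then (a) holds for every outcome of the marks.

Let $i$ and $j$ be indices that were not discarded, and let $B$ be the deepest cell of level at most $K$ that contains both. Both survive with probability $Q(B_K(i))Q(B_K(j))/Q(B)$. Hence $E^\circ W_j=1$ and $E^\circ W_iW_j=1/Q(B)$. Now $1/Q(B)$ is the maximum of $1$ and the numbers $1/(M_k\pi(B'))$, where $B'\in\cB_k$ runs over the cells of levels $1,\dots,K$ that contain $i$ and $j$. Therefore,
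\begin{equation}\label{eq:cov}
E^\circ(W_i-1)(W_j-1)\le\sum_{k=1}^K\sum_{B\in\cB_k}\frac{1\{i,j\in B\}}{M_k\pi(B)} .
\end{equation}

\underline{Step 2: The noise hides the thinning.} Let $Y=RZ+Z'$ and $h(Y)=\sum_jW_jP(j^*(Z)=j\mid Y)$. For fixed marks, $h(Y)=E[W(Z)\mid Y]$. By \eqref{eq:cov} and (F3), and since $2/(1+\rho^2)\ge2-2R^2$,
\[
E^\circ E(h(Y)-1)^2\le\sum_{k=1}^K\frac1{M_k}\sum_{B\in\cB_k}\frac{E[P(j^*(Z)\in B\mid Y)^2]}{\pi(B)}
\le\sum_{k=1}^K\frac1{M_k}\sum_{B\in\cB_k}\pi(B)^{1-2R^2}.
\]
By H\"older's inequality and $2R^2\le\eta/2$, the last inner sum is at most $|\cB_k|^{2R^2}\le\exp(\eta2^k/2)$. Thus
\begin{equation}\label{eq:chi}
E^\circ E(h(Y)-1)^2\le e^{-\eta m^2}\sum_{k\ge1}e^{-\eta2^k/2}\le Ce^{-\eta m^2}.
\end{equation}

\underline{Step 3: Fixing the marks.} We apply Markov's inequality three times. First, $E(h(Y)-1)^2$ exceeds three times the bound in \eqref{eq:chi} with probability at most $1/3$. Second, (c) fails with probability at most $1/3$, because $E^\circ E[W(Z)1\{Z\notin G\}]=P(Z\notin G)$. Third, by \eqref{eq:count}, the probability that $N_k>M_k^2$ for some $k$ is at most $\sum_kM_k^{-1}\le Ce^{-\eta m^2}$, which is below $1/3$ if $m_0$ is large. Fix an outcome of the marks that avoids all three events. Then (b) and (c) hold, and
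\[
N_k\le M_k^2\le\exp(4\eta2^k)\qquad\text{for }k_0\le k\le K .
\]

\underline{Step 4: The set $A$ is thin.} Choose a representative index in each cell, and let $u_k(j)$ be the representative of $B_k(j)$. For $j\in A$, all the cells $B_k(j)$ survive, and
\[
Z_j=Z_{u_{k_0}(j)}+\sum_{k=k_0+1}^K\big(Z_{u_k(j)}-Z_{u_{k-1}(j)}\big).
\]
The term of level $k$ is determined by $B_k(j)$. As $j$ ranges over $A$, it is therefore one of at most $N_k$ centered Gaussian variables. Its standard deviation is at most $1$ for $k=k_0$, and at most $\diam B_{k-1}(j)$ for $k>k_0$. The probability that, at some level $k$, one of these variables exceeds $4\sqrt{\eta2^k}$ times its standard deviation is at most
\[
\sum_{k\ge k_0}e^{4\eta2^k}e^{-8\eta2^k}\le Ce^{-\eta m^2}.
\]
Outside this event, every $j\in A$ satisfies
\[
Z_j\le4\sqrt{2\eta}\,m+4\sqrt{2\eta}\sum_{k>k_0}2^{(k-1)/2}\diam B_{k-1}(j)\le4\sqrt{2\eta}(1+L)m\le m/4 .
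\]
This proves (d).
\end{proof}

The next lemma is Theorem \ref{thm:lower} in the slightly stronger form needed for its corollaries. Let $\cA'(s,\eps)$ be the set of $\nu\in\cA(s,\eps)$ with $\nu_j\ge-50(s_j+\Delta(\nu))$ for all $j$.

\begin{lemma}\label{lem:lower}
Let the data be i.i.d.\ $N(\nu,\Sigma)$. Suppose that $\Sigma_{jj}\le1$ for all $j$, and that some index $i$ has $\Sigma_{ii}=1$ and $s_i=0$. Then there is $a\in[0,\infty)^p$ such that, with $\mathcal L\equiv-a+\operatorname{range}(\Sigma)$, every test satisfies
\[
\inf_{\nu\in\cA'(s,\eps)\cap\mathcal L}E_\nu\phi-\sup_{\nu\in\mathcal L,\ \nu\le0}E_\nu\phi\le C\Big(\frac n{\cN(\Sigma,s,\eps)}\Big)^{1/3}.
\]
\end{lemma}

\begin{proof}
By sufficiency, we may take $\phi$ to be a function of $\sqrt n\hat\mu\sim N(\sqrt n\nu,\Sigma)$. Let $r\ge\eps$ attain the supremum in $\cN$. Put $J=J_s(r)$, $w=w(J)$ and $\tau=\sqrt{n/\cN}$, so that $\sqrt n\,r=\tau w$. We must bound the left side by $C\tau^{2/3}$. Let $\tau_0>0$ be a small universal constant.

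\underline{Case 1: $\tau>\tau_0$ or $w\le\tau^{-1/3}$.} Take $a=s$, and compare $\nu^0=-s$ with $\nu^1=-s+\eps\Sigma e_i$, where $e_i$ is the $i$th unit vector. We have $\Delta(\nu^1)=\eps$ and $|\nu_j^1+s_j|\le\eps$, so $\nu^1\in\cA'(s,\eps)\cap\mathcal L$. The total variation distance between the two laws is
\[
2\Phi(\sqrt n\eps/2)-1\le\min\{1,\tau w\}\le C\tau^{2/3}.
\]

\underline{Case 2: $\tau\le\tau_0$ and $w>\tau^{-1/3}$.} Let $m=E\max_{j\in J}Z_j$. The inequality
\[
\max_{j\in J}|Z_j|\le|Z_i|+\max_{j\in J}(Z_j-Z_i)+\max_{j\in J}(Z_i-Z_j)
\]
gives $w\le1+2m$. If $\tau_0$ is small, it follows that $m\ge m_0$, that $w\le3m$, and that
\[
R\equiv2\sqrt n\,r/m\le6\tau\le\sqrt\eta/2 .
\]
Define
\[
G\equiv\Big\{z:\ \max_{j\in J}z_j\ge3m/4,\quad|z_j|\le(12m/r)\max\{r,s_j\}\text{ for all }j\in[p]\Big\}.
\]
By the choice of $r$, Lemma \ref{lem:peel} applies with $d_j=s_j$ and $\kappa=w/r$. Together with (F1), it gives $P(Z\notin G)\le e^{-m^2/32}+2e^{-w^2/2}$. Take $A$ and $W$ from Lemma \ref{lem:thin}, and set
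\[
a_j=\begin{cases}r/2,&j\in A,\\ 25\max\{r,s_j\},&j\notin A,\end{cases}
\qquad\nu(z)\equiv\frac{2r}{m}z-a .
\]
Neither object depends on $\phi$, and $\nu(Z)\in\mathcal L$ almost surely.

For $z\in G$ and $j\notin A$, we have
\[
-49\max\{r,s_j\}\le\nu_j(z)\le-\max\{r,s_j\}.
\]
This has two consequences. First, if $z\in G$ and $\max_{j\in A}z_j\le m/4$, then $\nu(z)\le0$. Second, suppose that $z\in G$ and $W(z)>0$. Lemma \ref{lem:thin}(a) gives $\Delta(\nu(z))\ge3r/2-r/2=r\ge\eps$. For $j\in A$ we have $s_j\le r$, and so
\[
-25r\le\nu_j(z)\le\Delta(\nu(z))\le-s_j+2\Delta(\nu(z)).
\]
Hence $\nu(z)\in\cA'(s,\eps)$.

Let $\Pi_1$ and $\Pi_0$ be the infimum and the supremum in the statement, and put $Y=RZ+Z'$. Given $Z$, the vector $Y-\sqrt n\,a$ has law $N(\sqrt n\nu(Z),\Sigma)$. Therefore,
\begin{align*}
\Pi_1E[W(Z)1\{Z\in G\}]&\le E[W(Z)\phi(Y-\sqrt n\,a)]\\
&\le E[\phi(Y-\sqrt n\,a)]+Ce^{-cm^2}\le\Pi_0+Ce^{-cm^2}.
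\end{align*}
The first inequality uses the second consequence above. The second uses Lemma \ref{lem:thin}(b). The third uses the first consequence, Lemma \ref{lem:thin}(d), and the bound on $P(Z\notin G)$.

By Lemma \ref{lem:thin}(b)--(c), $E[W(Z)1\{Z\in G\}]\ge1-Ce^{-cm^2}$. This is positive when $\tau_0$ is small, so the infimum is over a nonempty set and $\Pi_1\le1$. We conclude that $\Pi_1-\Pi_0\le Ce^{-cm^2}\le C/w^2\le C\tau^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma \ref{lem:lower} with $\Sigma=\Omega$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
The estimator $\max_j\hat\mu_j$ gives the upper bound. For the lower bounds, the case $\Sigma=0$ is trivial, and otherwise we rescale so that $\max_j\Sigma_{jj}=1$. Apply Lemma \ref{lem:lower} with $s=0$ and $\eps=c\,\omega/\sqrt n$, where $c$ is so small that the bound in the lemma is below $1/4$.

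If $\hat\vartheta$ has maximal risk $\mathcal R$, the test $1\{\hat\vartheta\ge\eps/2\}$ has size at most $2\mathcal R/\eps$ and power at least $1-2\mathcal R/\eps$. Hence $\mathcal R\ge3\eps/16$. Under the coverage condition, the test $1\{\hat\vartheta>0\}$ has size at most $1/2$. Hence $P_\mu(\hat\vartheta\le0)\ge1/4$ for some $\mu$ with $\max_j\mu_j\ge\eps$, and at that point $E_\mu(\max_j\mu_j-\hat\vartheta)_+\ge\eps/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
By compactness, there are $v_1,\dots,v_p$ in the dual unit ball such that $\max_j|v_j'x|\ge\|x\|/2$ for all $x$. Rescale the norm so that the largest Euclidean length of a $v_j$ is one. The matrix $V$ with rows $v_j'$ is injective, and $\Sigma=VV'$ satisfies $w([p])\ge E\|g\|/2$.

Apply Lemma \ref{lem:lower} with $s=0$ and $\eps=cE\|g\|/\sqrt n$, where $c$ is so small that the bound is at most $1/2$. Let $\mathcal C=\{x:Vx\le a\}$, which contains the origin. The map $x\mapsto Vx-a$ identifies the model $N(\xi,I_d)$, $\xi\in\R^d$, with the model $N(\nu,\Sigma)$, $\nu\in\mathcal L$. Under this map, $\nu\le0$ is equivalent to $\xi\in\mathcal C$. If $\nu_j\ge\eps$ for some $j$, then $\|\xi-x\|\ge v_j'(\xi-x)\ge\eps$ for all $x\in\mathcal C$. The result follows.
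\end{proof}

\subsection{Results for the data-driven first step}

We give the proofs for the general model and for large $n$. In the Gaussian model, $\zeta\sim N(0,\Omega)$, $\hat\sigma_j=\sigma_j$ and $\hat q=q$. The same arguments then apply for every $n$, with all approximation errors equal to zero.

\begin{proof}[Proof of Theorem \ref{thm:size}]
Call a set $J$ \emph{stable} if $t_j\ge-4q(J,\beta)$ for all $j\in J$. A union of stable sets is stable, so there is a largest one, $J^*$, which may be empty. Put $z=z_\beta$, and note that $z>1$ because $\beta<1/8$.

\underline{Step 1.} We show that
\begin{equation}\label{eq:outside}
P(Z_j>-t_j\text{ for some }j\notin J^*)\le\beta .
\end{equation}
Let $I(x)=\{j:t_j\ge-x\}$. If $j\notin J^*$ and $x=-t_j$, then $I(x)$ contains $j$ and so is not stable. Hence $x>4q(I(x),\beta)\ge4z$.

Group the indices outside $J^*$ by the integer $l\ge0$ for which $-t_j\in(2^{l+2}z,2^{l+3}z]$. In a nonempty group, let $x$ be the largest value of $-t_j$. The group lies in $I(x)$, and each member satisfies
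\[
-t_j>x/2>q(I(x),\beta)+2^lz .
\]
By (F1), the group contributes at most $1-\Phi(z+2^lz)\le\beta\exp(-2^lz^2)$ to the probability in \eqref{eq:outside}. Since $z>1$, these bounds sum to less than $\beta$.

\underline{Step 2.} Let $\mathcal F_n$ be the event that $\mathcal E_n$ occurs, that $\zeta_j\le-t_j$ for all $j\notin J^*$, and that $\zeta_j\ge-q(J^*,\beta)$ for all $j\in J^*$. By \eqref{eq:outside}, the symmetry of $Z$, and Lemma \ref{lem:approx}, $P(\mathcal F_n)\ge1-2\beta-2\delta_n$. On $\mathcal F_n$ we have $\hat t_j\le0$ outside $J^*$. If $J^*$ is empty, the test does not reject on $\mathcal F_n$, and the proof is complete.

Otherwise $q(J^*,\beta)>1$. By Lemma \ref{lem:approx}(b)--(c), on $\mathcal F_n$,
\[
\hat t_j\ge-5q(J^*,\beta)\sigma_j/\hat\sigma_j\ge-6\hat q(J^*,\beta)\qquad\text{for all }j\in J^* .
\]
So $J^*\subseteq\hat J_l$ implies $J^*\subseteq\hat J_{l+1}$, and therefore $J^*\subseteq\hat J$.

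\underline{Step 3.} Let $q'=q(J^*,\alpha-2\beta+\delta_n)$, which is positive and $O(\sqrt{\ln p})$. By Step 2, a rejection on $\mathcal F_n$ implies $\max_{j\in J^*}\hat t_j>\hat q(J^*,\alpha-2\beta)\ge q'$. As $t\le0$, this implies
\[
\max_{j\in J^*}\zeta_j>(1-\ln^{-3}(pn))\,q' .
\]
By Theorem 3 of \citet{cck15}, the density of $\max_{j\in J^*}Z_j$ is at most $C\sqrt{\ln p}$. By Lemma \ref{lem:approx}(a), the last event thus has probability at most $\alpha-2\beta+o(1)$. Adding $P(\mathcal F_n^c)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Put $b=\sqrt n\Delta(\nu)$, $d_j=(t_j)_-$ and $I(x)=\{j:d_j\le x\}$. For $x\ge b$, Eq.\ \eqref{eq:A} gives $I(x)\subseteq J_s(3x/\sqrt n)$. Hence
\[
w(I(x))\le3x\sqrt{\cN/n}\le\frac{x}{25K_\beta}\qquad\text{for all }x\ge b,
\]
provided that $n\ge(75K_\beta)^2\cN$. This holds under the hypothesis if $C$ is large.

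We apply Lemma \ref{lem:peel} with $r=b$ and $\kappa=1/8$, and then Lemma \ref{lem:approx}. With probability at least $1-2e^{-b^2/128}-2\delta_n$, we have, for all $j$ and all $x\ge b$,
\[
|\zeta_j|\le\tfrac12\max\{b,d_j\},\qquad\hat\sigma_j\le2\sigma_j,\qquad\hat q(I(x),\beta)\le x/25 .
\]
On this event $T_n\ge b/4$, and in particular $\hat J$ is nonempty. Let $j$ maximize $d_j$ over $\hat J$, so that $\hat J\subseteq I(d_j)$. If $d_j>b$, then
\[
-d_j/4\ \ge\ \hat t_j\ \ge\ -6\hat q(\hat J,\beta)\ \ge\ -6d_j/25,
\]
which is impossible. Thus $\hat J\subseteq I(b)$. Since $\alpha-2\beta\ge\beta$, the critical value is at most $b/25$, and the test rejects.

Finally, $\cN\ge w(J_s(\eps))^2/\eps^2\ge2/(\pi\eps^2)$. Hence $b^2/128\ge n\eps^2/128\ge n/(250\cN)$.
\end{proof}

\subsection{Results for power comparison}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
\underline{Part 1.} The critical value of an MB test is $\hat q(\tilde J,\gamma_n)$ for some $\tilde J\subseteq[p]$, with $\inf_n\gamma_n>0$. It is therefore at most $\hat q([p],\gamma)$ for some fixed $\gamma$. Let $b=\sqrt n\Delta(\nu)=t_i$. By Lemma \ref{lem:approx}, with probability at least $1-e^{-b^2/8}-o(1)$, we have $\zeta_i\ge-b/2$, $T_n\ge b/4$ and $\hat q([p],\gamma)\le K_\gamma w([p])$. If $C$ is large, then $K_\gamma w([p])<b/4$ and the test rejects.

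In the other two parts, the data are Gaussian with unit variances, $p=n$ and $\ell=\ln p$. Then $D_n=O(\sqrt\ell)$, so Assumption \ref{a2} holds.

\underline{Part 2.} Let all coordinates of $X_i$ be equal, with $t_j=\ell^{1/4}$, and let $\eps=\ell^{1/4}/\sqrt n$. Then $\cN/n\le\ell^{-1/2}\to0$ and $T_n=\ell^{1/4}+O_P(1)$. With probability tending to one, all $\hat t_j$ are positive, so no first step discards any inequality. Each SN critical value is then at least $z_{\alpha/p}\sim\sqrt{2\ell}$.

\underline{Part 3.} Let $\Omega=I_p$ and $t_1=\ell^{1/5}$. Let $t_j=-\ell^{1/3}$ on a set $H$ of $\lceil e^{\sqrt\ell}\rceil$ other indices, and $t_j=-\ell$ on the rest. Take $s_j=(\nu_j)_-$ and $\eps=\nu_1$. Then
\[
\cN/n\le C\max\{\ell^{-2/5},\ \ell^{1/2-2/3},\ \ell^{-1}\}\to0 .
\]
We have $\max_{j\in H}|\zeta_j|=O_P(\ell^{1/4})$ and $\max_j|\zeta_j|=O_P(\sqrt\ell)$. Hence, with probability tending to one, $T_n\le2\ell^{1/5}$ and $\hat t_j\ge-2\ell^{1/3}$ for all $j\in H$.

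The first steps of CCK discard $j$ only if $-\hat t_j$ is at least twice a one-step critical value. By Lemma \ref{lem:approx}(c) and $\beta_n<\alpha$, this threshold exceeds $\sqrt\ell$ with probability tending to one. The Lasso threshold of BCKL is of order $n^{\delta/(4+2\delta)}$, where $\delta\in(0,1]$ is their moment exponent. So all these first steps retain $H$ with probability tending to one. The critical value is then at least
\[
\min\{\hat q(H,\alpha),\,z_{\alpha/|H|}\}=(1+o_P(1))\sqrt2\,\ell^{1/4},
\]
which eventually exceeds $2\ell^{1/5}$.
\end{proof}

\end{document}
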